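# Exact Network Structure Identification When Every Data Stream Is Corrupt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random delays, packet drops and sensor noise create spurious links when a network of linear time-invariant (LTI) systems is reconstructed from its inverse power spectrum. Subramanian, Lamperski and Salapaka showed that these links lie in a perturbed moral graph. For a connected network with all streams corrupt, that graph is complete. We show that, for generic strictly causal dynamics of finite order, the spurious links can be removed and the true links oriented. An explicit rule recovers the directed graph from the corrupt cross-spectra, up to exchanging a single-parent sink with its parent. The rule needs neither the set of corrupt nodes nor the orders of the agents. It applies to every connected graph, cyclic or acyclic, outside an explicit degenerate family, none of whose members has a directed path with three edges. We also prove that no method can resolve the remaining exchange.

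## I. Introduction

In power systems, neuroscience and finance, the wiring of a network must often be inferred from recorded signals, without experiments. The recordings pass through sensors and communication channels that delay, drop and distort samples. These faults have dynamics of their own, which can be mistaken for interactions between agents. This paper determines how much of the wiring survives when no channel can be trusted.

### A. Related Work

With perfect measurements, Wiener filtering recovers the moral graph [2], and minimum-phase networks are identifiable from their spectra [5].

For corrupt measurements, the main theorem of [1] confines the support of the inverse spectrum to a perturbed moral graph. An analogue for directed information is given in [3]. The closest exact recovery result that we know is [4]. It treats bidirectional trees whose corrupt nodes are at least three hops from each other and from every leaf.

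For static Gaussian models with unknown additive noise, trees are identifiable up to exchanging leaves with their neighbors [6]. For general undirected graphs, [7] recovers the tree of blocks up to such exchanges, but not the edges inside a block. Static acyclic non-Gaussian models are identifiable up to ordered groups of nodes [8], [9]. Cyclic models with measurement noise are treated in [10] using interventions.

We borrow several ideas.

- The triad and tetrad ratios below come from factor analysis [13].
- Using rational structure to separate signal from noise comes from dynamic errors-in-variables theory [11], [12].
- Our criterion for nonzero minors is a case of trek separation [14], [15].
- Our groups resemble those of [8], [9], and the leaf ambiguity is the dynamic counterpart of that in [6].

### B. Our Contribution

We replace the upper bound on the errors in [1] by an exact description of what corrupt data determine. Two nondegenerate graphs can be distinguished if and only if they are not related by leaf exchanges (Theorems 2 and 3). In particular, a network without leaves is recovered exactly, with directions. Any number of sources, sinks and feedback loops is allowed, and all streams may be corrupt.

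The stronger conclusion uses assumptions that [1] does not need. The dynamics are rational, strictly causal and generic, and no stream is erased completely. As in [1], the spectra are known exactly.

### C. Paper Organization

Sections II and III describe the network and corruption models. Section IV proves the recovery theorem, Section V proves its converse, and Section VI concludes. The genericity arguments are in the Appendix.

### D. Notation

For a rational function $f$, we write $f^*(z)=f(1/z)$.

$\operatorname{ord}_\lambda f$ is the order of $f$ at $\lambda\in\mathbb C\cup\{\infty\}$. It is negative at poles, and $+\infty$ if $f=0$. The orders of a nonzero $f$ sum to zero.

$f$ is a *unit* at $\lambda$ if $\operatorname{ord}_\lambda f=0$.

$\operatorname{lc}f$ is the leading coefficient of $f$ at $\infty$, and $\mathbb C^\times=\mathbb C\setminus\{0\}$.

## II. Background on LTI Network Identification

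### A. Graph Theoretic Preliminaries

Let $G=(V,E)$ be a directed graph on $N$ nodes without self-loops. *Connected* means weakly connected, and *component* means strongly connected component. A *star* is a graph in which one node meets every edge.

**Definition 1 (Ancestors).** $\mathrm{An}(k)$ and $\mathrm{De}(k)$ are the ancestors and descendants of $k$, both including $k$. Two nodes are *related* if they have a common ancestor. With $d(x,k)$ the directed distance from $x$ to $k$, set
$$o(k,l)=\min_{x\in \mathrm{An}(l)}d(x,k).$$

**Definition 2 (Leaves and Stubs).** A *source* has no parent, a *sink* has no child, and an *interior* node has both a parent and a child. A *leaf* is a sink with exactly one parent. A *stub* is a source with exactly one proper descendant.

**Definition 3 (Leaf Equivalence).** The *cluster* of a non-leaf node consists of that node and its leaf children. Two graphs are *leaf-equivalent* if one is obtained from the other by permuting labels within clusters.

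**Definition 4 (Nondegenerate Graph).** A connected graph is *nondegenerate* if, after its stubs are deleted, it has two vertex-disjoint edges and at least three nodes that are not sources.

Every connected graph containing a directed path with three edges is nondegenerate.

### B. Dynamic Influence Model for LTI Systems

Fix an integer $r\ge1$. Agent $i$ has an unknown order $p_i\ge\max\{r,2\}$ and obeys
$$a_i(z)y_i=\sum_{j\to i}b_{ij}(z)y_j+c_i(z)\varepsilon_i. \tag{1}$$
The $\varepsilon_i$ are independent unit white noises. The real polynomial $a_i$ is monic of degree $p_i$, while $\deg b_{ij}\le p_i-1$ and $\deg c_i\le p_i-r$. The link transfer functions are $\mathcal G_{ij}=b_{ij}/a_i$.

With $r=1$, every dynamic influence model of [1] with strictly proper rational links and rational noise spectra can be written in this form. Taking all $p_i=r$ gives vector autoregressions.

Let $\xi$ be the vector of free coefficients in (1). Put $P=\operatorname{diag}(a_i)-(b_{ij})$, $T=P^{-1}$ and $\omega_x=c_xc_x^*$. We call $\xi$ *stable* if all roots of $\det P$ lie in the open unit disk. The power spectrum of $y$ is then
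$$\Phi_{kl}=\sum_{x\in \mathrm{An}(k)\cap \mathrm{An}(l)}T_{kx}\,\omega_x\,T_{lx}^*. \tag{2}$$
We have $\det P=\prod_C\det P_{CC}$, with the product over components. The roots of $\det P_{CC}$ are the *modes* of $C$. If $k$ is a leaf with parent $i$, then
$$\Phi_{kx}=\mathcal G_{ki}\Phi_{ix}\qquad(x\ne k). \tag{3}$$

## III. Uncertainty Description

In [1], each corrupt stream $u_i$ is the output of an independent random state-space system driven by $y_i$. By [1, Theorem 2 and the proof of Theorem 3], the observed spectrum $S=\Phi_{uu}$ satisfies
$$S_{kl}=H_k\Phi_{kl}H_l^*\quad(k\neq l),\qquad S_{kk}=H_k\Phi_{kk}H_k^*+\theta_k. \tag{4}$$
The filter $H_k$ depends only on the corruption mechanism. Clean nodes have $H_k=1$ and $\theta_k=0$.

We allow arbitrary $\theta_k$ and arbitrary nonzero real rational $H_k$. This includes random delays, packet drops and colored noise. The result to be improved is the following.

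**Theorem 1 ([1, Theorem 3]).** *If $(S^{-1})_{kl}\ne0$ and $k\ne l$, then $k$ and $l$ are joined in the moral graph by a path whose intermediate nodes are all corrupt.*

## IV. Exact Recovery for Perturbed LTI Systems

### A. Example: A Fully Corrupted Chain

Take $1\to2\to3\to4$ with all streams corrupt. Theorem 1 excludes no link. However, the filters cancel in
$$\frac{S_{21}S_{34}}{S_{24}S_{31}}=1+\frac{\omega_3}{b_{32}b_{32}^*\Phi_{22}}.$$
This ratio equals one at the roots of $a_1a_2$, which marks those poles of $S$ as belonging to the network. They occur in the rows $\{1,2,3,4\}$ and $\{2,3,4\}$, the descendant sets of nodes 1 and 2.

The roots of $a_3a_4$ leave no such mark and could belong to the sensors. The general proof must therefore determine which poles and zeros are hidden in this way.

### B. Main Result

**Theorem 2.** *There is a rule, using only $r$ and the off-diagonal entries of $S$, with the following property. Let $G$ be nondegenerate, with any orders $p_i\ge\max\{r,2\}$.*

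1. *For almost every stable $\xi$ there is a finite set $\bar\Lambda(\xi)\subset\mathbb C^\times$ such that the rule returns a graph leaf-equivalent to $G$ whenever all $H_i$ are units on $\bar\Lambda(\xi)$.*
2. *Any fixed nonzero $H_1,\dots,H_N$ satisfy this condition for almost every $\xi$.*

Thus, for every corruption mechanism that erases no stream, the rule succeeds for almost every system. The proof occupies the rest of this section.

### C. Quantities Unaffected by Corruption

A *triangle at $i$* is an ordered pair $(m,l)$ such that $i,m,l$ are distinct and pairwise related. Define
$$g_i^{ml}=\frac{\Phi_{il}\Phi_{mi}}{\Phi_{ml}},\qquad \hat g_i^{ml}=\frac{S_{il}S_{mi}}{S_{ml}}=H_iH_i^*g_i^{ml}.$$
A *cross ratio* is a function $\chi=\Phi_{kl}\Phi_{k'l'}/(\Phi_{kl'}\Phi_{k'l})$ with four distinct indices and four nonzero entries. It is unchanged when $\Phi$ is replaced by $S$. Define three finite subsets of $\mathbb C^\times$.

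- $\Lambda_0$ consists of the points where two functions $g_i^{ml}$ and $g_i^{m'l'}$ at the same node have different orders.
- $\bar\Lambda$ consists of $\Lambda_0$ and the points where some cross ratio $\chi\not\equiv1$ equals one.
- $\Lambda$ consists of $\Lambda_0$ and the points where some $\chi\not\equiv1$ equals one while its four entries have poles.

All three are invariant under $\lambda\mapsto1/\lambda$. If the $H_i$ are units on $\bar\Lambda$, then $S$ and $\Phi$ have the same off-diagonal orders on $\bar\Lambda$. Hence $\Lambda$ can be computed from the data.

Let $L\subset\mathbb C^\times$ be the set of zeros and poles of the nonzero entries of $T$. Call $\lambda\in\mathbb C^\times$ *ordinary* if neither $\lambda$ nor $1/\lambda$ is in $L$.

**Lemma 1.** *For any graph and almost every $\xi$, the following hold.*

**(G1)** *$P(0)$ is invertible, and $T_{kx}(0)\ne0$ exactly when $x\in \mathrm{An}(k)$. All $b_{ij}$ and $c_i$ have full degree and nonzero constant term. No two $b_{ij}$ share a root.*

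**(G2)** *$\operatorname{ord}_\infty\Phi_{kl}=r+o(k,l)$. In particular, $\Phi_{kl}\neq0$ exactly when $k$ and $l$ are related. For $\lambda\in L$,*
$$\operatorname{ord}_\lambda\Phi_{kl}=\min_{x\in \mathrm{An}(l)}\operatorname{ord}_\lambda T_{kx}.$$

**(G3)** *The roots of $\det P$ are simple. Let $\lambda$ be a mode of $C$, let $D=\mathrm{De}(C)$, and let $R$ be the set of nodes related to $C$. The entries with a pole at $\lambda$ are exactly $D\times \mathrm{An}(C)$ for $T$, and $D\times R$ for $\Phi$. Both matrices have a simple pole with residue of rank one. Nonzero entries of $\Phi$ in rows outside $D$ are units at $\lambda$.*

**(G4)** *At an ordinary point, zeros of nonzero entries of $\Phi$ are simple. If two such entries $\Phi_{kl}$ and $\Phi_{k'l'}$ vanish there, the pairs $(k,l)$ and $(k',l')$ have the same set $A_0$ of common ancestors. Moreover, $d(x,k)-d(x,k')$ and $d(x,l)-d(x,l')$ are independent of $x\in A_0$.*

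**(G5)** *Suppose a pair $\{x,y\}$ is joined to $\{k,k'\}$ by two vertex-disjoint directed paths, and likewise to $\{l,l'\}$. Paths of length zero are allowed. Then the minor of $\Phi$ with rows $k,k'$ and columns $l,l'$ is nonzero.*

**(G6)** *For each leaf $k$ with parent $i$, $\mathcal G_{ki}$ is a unit on $\bar\Lambda$.*

*In addition, any fixed $\lambda\in\mathbb C^\times$ lies outside $\bar\Lambda$ for almost every $\xi$.*

The proof is in the Appendix. We assume these properties from now on.

**Removal of stubs.** A stub is related to exactly one other node. Conversely, suppose $i$ is related only to $k$. If $k\to i$, then no further node is adjacent to $i$ or $k$, which is impossible. So $i$ is a stub and $k$ is a sink. The zero pattern of $S$ therefore reveals the stubs and their edges.

By (2), deleting the stubs leaves all other cross-spectra unchanged. It creates no new stubs. Until the last step of the proof, $G$ denotes the graph with stubs deleted, and all the sets above refer to this graph. In it, *every node is related to at least two others*. It follows that every node has a triangle, since the descendants of a component without outside parents are pairwise related and number at least three.

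For $\lambda\in\mathbb C^\times\setminus\Lambda$, let $w_i(\lambda)$ be the common order of the functions $g_i^{ml}$. Set
$$\nu_i=\tfrac12\sum_{\lambda\in\mathbb C^\times\setminus\Lambda}w_i(\lambda).$$
Since $(g_i^{ml})^*=g_i^{lm}$, we have $w_i(1/\lambda)=w_i(\lambda)$. For a triangle $(m,k)$ at $i$, the identity $g_i^{mk}g_k^{mi}=\Phi_{ik}\Phi_{ki}$ gives
$$w_i(\lambda)+w_k(\lambda)=\operatorname{ord}_\lambda\Phi_{ik}+\operatorname{ord}_\lambda\Phi_{ki}. \tag{5}$$

### D. Visible Poles

**Definition 5 (Terminal Block).** Let $B\subset V$ be closed under taking children, with a nonempty set $Q$ of parents outside $B$. It is a *terminal block* if it has one of these forms:

- **(T1)** a node and its children, if any, all of which are leaves;
- **(T2)** two adjacent nodes that are both children of $j$, where $Q=\{j\}$;
- **(T3)** a two-cycle in which only one node has parents in $Q$.

The *core* $U$ is the set of nodes $i$ for which $\mathrm{De}(i)$ is not a terminal block. Maximal terminal blocks are called *pieces*.

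The terminal blocks cover exactly $V\setminus U$, so $U$ is closed under taking ancestors. Each $j\in Q$ is an ancestor of all of $B$. Maximality therefore gives $Q\subset U$ for a piece, and the pieces partition $V\setminus U$. For $k$ in a piece, $d(j,k)$ is the same for all $j\in Q$. We denote it by $d_k\in\{1,2\}$. We will also use the following fact.

**(F)** *For each piece $B$, some node of $Q$ has a parent, or has a child outside $B$.*

Otherwise $V=Q\cup B$, and $G$ is a star or has at most two non-sources.

**Lemma 2.** *A mode $\lambda$ of $C$ lies in $\Lambda$ if and only if $C\subset U$. If $C\not\subset U$, then $w_k(\lambda)=-1$ for every $k\in \mathrm{De}(C)$.*

*Proof.* Let $D$ and $R$ be as in (G3).

Suppose $C\not\subset U$. Then $D$ is a terminal block, and each of its nodes is related to exactly the nodes of $R$. By (G3), a nonzero entry of $\Phi$ has order $-1$ if its row is in $D$, and order $0$ otherwise. So $g_k^{ml}$ has order $-1$ for $k\in D$ and $0$ for $k\notin D$. Thus $\lambda\notin\Lambda_0$.

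Any two rows $k,k'\in D$ are proportional outside the columns $k,k'$. For (T1) this follows from (3). For (T2) and (T3) it holds because $P_{DQ}$ has rank one and $\Phi_{Dx}=-P_{DD}^{-1}P_{DQ}\Phi_{Qx}$ for $x\notin D$. Hence every cross ratio with four poles at $\lambda$ is identically one, and $\lambda\notin\Lambda$.

Now suppose, for a contradiction, that $C\subset U$ and $\lambda\notin\Lambda$. We record two consequences.

(i) *Every $2\times2$ minor with rows in $D$, columns in $R$ and four distinct indices vanishes.* Indeed, its cross ratio equals one at $\lambda$, because the residue has rank one. By (G5), no two edges with heads in $D$ and tails in $R$ are vertex-disjoint.

(ii) Call $s\notin R$ *foreign* if it has a descendant $k\in D$. *A foreign node is a source, and its proper descendants, of which there are at least two, lie in $D\setminus C$.*

To see this, note that $|D|\ge2$ and $|R|\ge3$, so some triangle at $k$ has order $-1$. If $s$ had a proper descendant $m\notin D$, then $g_k^{ms}$ would have order at least $0$ by (G3), giving $\lambda\in\Lambda_0$. So all proper descendants of $s$ lie in $D$. They avoid $C$ because $s\notin R$. A parent of $s$ would also be foreign, forcing $s\in D$. Thus $s$ is a source, and it is not a stub.

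*Case 1: there is an edge $j\to i$ with $i\in C$ and $j\notin C$.* Suppose $s$ is foreign, with proper descendants $k,k'$. Applying (G5) to the pair $\{j,s\}$, rows $i,k$ and columns $j,k'$ contradicts (i). So there are no foreign nodes, and the edges with heads in $D$ intersect pairwise. They form a triangle or a star.

A triangle makes $D$ a block of type (T2). A star has center $i$, since $i$ has a child. Then $D$ has type (T1) or (T3), unless $i$ lies on a two-cycle with some $k$ and has another child $l$. In that event, (G5) for the pair $\{j,k\}$, rows $i,k$ and columns $j,l$ contradicts (i). Thus $D$ is terminal, contrary to $C\subset U$.

*Case 2: $C$ has no outside parent.* Now $R=D$, and $V$ consists of $D$ and the foreign nodes. If $|D|\le3$, then either $|V|\le3$ or, by (ii), there are at most two non-sources. Both are excluded.

So $|D|\ge4$, and by (i), $D$ induces a star with some center $v$. Since $G$ is not a star, some foreign $s$ has a child $k\ne v$.

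If $s$ has another child $k'\ne v$, take $k''\in D\setminus\{v,k,k'\}$. The path $k\leftarrow s\to k'$ is disjoint from an edge between $v$ and $k''$. By (G5), this contradicts (i).

Otherwise $v\in \mathrm{De}(s)$, so $v\notin C$ and $C=\{i\}$ with $i\to v$. Take a child $k''\ne k$ of $v$. Then (G5) for the pair $\{i,s\}$, rows $v,k$ and columns $i,k''$ contradicts (i). ∎

### E. Hidden Zeros

Call a node *pendant* if its component has two nodes and no outside parent, and the node itself has no child outside that component. A component has at most one pendant node. Pendant nodes lie in $U$.

**Lemma 3.** *Let $\lambda\notin\Lambda$ be ordinary, and let $i$ be an interior node with component $C$. If $i$ is pendant, then $w_i(\lambda)\ge0$. Otherwise $w_i(\lambda)=0$, and $\Phi_{il},\Phi_{li}$ are units at $\lambda$ for all $l\in \mathrm{De}(i)\setminus C$. If $C$ has no pendant node, they are also units for $l\in C\setminus\{i\}$.*

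*Proof.* Put $W=\mathrm{De}(i)\setminus C$. For related nodes, put $\sigma_{kl}=\operatorname{ord}_\lambda\Phi_{kl}\in\{0,1\}$. Every triangle at $i$ gives
$$w_i=\sigma_{il}+\sigma_{mi}-\sigma_{ml}. \tag{6}$$
Replacing $\lambda$ by $1/\lambda$ transposes $\sigma$. If $k,k'\in A_0$ in (G4), then taking $x=k$ and $x=k'$ shows that $k=k'$. This yields a rule.

**(R)** *The vanishing entries $\Phi_{kl}$ with $k\in \mathrm{An}(l)$ lie in one row. Those with $l\in \mathrm{An}(k)$ lie in one column.*

*Claim.* Suppose $C=\{i\}$, or $C=\mathrm{An}(i)$ has two nodes. Then it is impossible that $w_i=1$ and $\sigma_{il}=\sigma_{li}=1$ for all $l\in W$.

Suppose otherwise. The set $W$ is nonempty, so $A_0=\mathrm{An}(i)$. Let $s\in \mathrm{An}(i)\setminus C$. If $s$ were related to another node $x\notin \mathrm{De}(i)$, then none of the three entries in $g_i^{sx}$ would have $i$ as a common ancestor, giving $w_i=0$. So $s$ is a source whose children lie in $\mathrm{De}(i)$.

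For $x\in \mathrm{An}(i)\setminus\{i\}$ and $l\in W$, (G4) gives $d(x,l)=d(x,i)+d(i,l)\ge2$. Thus such an $x$ is adjacent only to $i$. For distinct $l,l'\in W$, (6) gives $\sigma_{l'l}=1$. Hence $\mathrm{An}(l)\cap \mathrm{An}(l')=\mathrm{An}(i)$, and $W$ consists of sinks.

Since $G$ is not a star, some $l\in W$ has a parent $m\notin \mathrm{An}(i)\cup W$. No ancestor of $m$ lies in $A_0$. Choose $m'\notin\{m,l\}$ related to $m$. Each entry in $g_l^{mm'}$ has a common ancestor outside $A_0$, so $w_l=0$. But (5) gives $w_l=1$. This proves the claim.

*Case 1: $|C|\ge3$.* By (R), at most one entry in $C\times C$ vanishes. For distinct $i,m,l\in C$, the functions $g_i^{ml}$ and $g_i^{lm}$ use six different entries and have equal orders. So none of these entries vanishes, and $w_i=0$. For $l\in W$, (R) provides $m\in C\setminus\{i\}$ with $\sigma_{mi}=\sigma_{ml}=0$. Then (6) gives $\sigma_{il}=0$, and symmetrically $\sigma_{li}=0$.

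*Case 2: $|C|\le2$ and $\mathrm{An}(i)\ne C$.* Let $l$ be a proper descendant of $i$. Some $m\in \mathrm{An}(i)\setminus C$ has $\sigma_{mi}=\sigma_{ml}$. If there are at least two candidates, this follows from (R). If there is only one, it is a source, and $\Phi_{mi}/\Phi_{ml}=T_{im}^*/T_{lm}^*$ is a unit. So $w_i=\sigma_{il}$, and symmetrically $w_i=\sigma_{li}$. The value $1$ is excluded by (R) if $|C|=2$, and by the claim if $|C|=1$.

*Case 3: $C=\mathrm{An}(i)=\{i,m\}$.* Suppose first that $\sigma_{im}=\sigma_{mi}=0$. For all $l\in W$,
$$w_i=\sigma_{il}-\sigma_{ml}=\sigma_{li}-\sigma_{lm}=-w_m.$$
The claim excludes $w_i=1$ and $w_m=1$. So both are zero, and by (R) all four $\sigma$'s are zero.

Otherwise, name the nodes so that $\sigma_{im}=1$. By (R), $\sigma_{mi}=\sigma_{ml}=\sigma_{li}=0$ for $l\in W$. Then (5) and (6) give $w_i=\sigma_{il}$, $w_m=\sigma_{lm}$ and $w_i+w_m=1$. If $w_i=1$, (G4) gives $d(i,l)=d(m,l)+1\ge2$ for all $l\in W$, so $i$ is pendant. Likewise, $m$ is pendant if $w_m=1$. In each case the other node has the asserted properties. ∎

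**Lemma 4.**

(a) *If $i\in U$ is interior and not pendant, then $w_i\equiv0$.*

(b) *Let $k\notin U$ have component $C$. Suppose $k$ is interior, or is a sink with at least two parents and $\mathrm{An}(k)\setminus\{k\}=\mathrm{An}(i)$ for some $i$. Then $\nu_k\le-\sum_{x\in C}p_x$.*

(c) *If $k$ is a leaf with parent $i$, then $\nu_k=\nu_i-1$.*

(d) *If $i\ne m$ lie in a component without a pendant node, then $\Phi_{im}/\Phi_{mi}$ has a zero in $\Lambda$.*

(e) *If $i$ is pendant, then $\nu_i>0$.*

*Proof.* An interior node $i$ has a triangle $(m,l)$ with $m\in \mathrm{An}(i)$ and $l\in \mathrm{De}(i)$. For $\lambda\in L\setminus\Lambda$, (G2) shows that $\Phi_{mi}$ and $\Phi_{ml}$ have equal orders. Therefore
$$w_i(\lambda)=\min_x\operatorname{ord}_\lambda T_{ix}\le0, \tag{7}$$
where the inequality follows from $\sum_xT_{ix}P_{xi}=1$. If $i\in U$, equality holds, since all poles of row $i$ of $T$ lie in $\Lambda$ by (G3) and Lemma 2.

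(a) Combine (7), the symmetry $\lambda\mapsto1/\lambda$, and Lemma 3.

(b) By Lemma 2, $w_k=-1$ at the $\sum_{x\in C}p_x$ modes of $C$ and at their reciprocals. It suffices to show that $w_k\le0$ everywhere. For interior $k$, use (7) and Lemma 3.

For a sink $k$, the node $i$ is interior and not pendant. So $w_k=0$ at ordinary points, by (5) and Lemma 3. At $\lambda\in L\setminus\Lambda$, take the triangle $(m,i)$ with $m\neq i$ a parent of $k$. It gives
$$w_k(\lambda)=\min_{x\in \mathrm{An}(i)}\operatorname{ord}_\lambda T_{kx}.$$
This is at most zero. Indeed, $\sum_{x\in \mathrm{An}(i)}T_{kx}P_{xj}=b_{kj}/a_k$ for every parent $j$, and some $b_{kj}(\lambda)\ne0$.

(c) By (3), $g_i^{mk}=\Phi_{ii}$ and $g_k^{mi}=\mathcal G_{ki}\mathcal G_{ki}^*\Phi_{ii}$. The $p_k-1$ zeros and $p_k$ poles of $\mathcal G_{ki}$ lie in $\mathbb C^\times\setminus\Lambda$, by (G1) and (G6).

(d) For distinct $i,m$ in any one component, $\Phi_{im}$ has order $r$ at both $0$ and $\infty$. It has at least $2(p_i+p_m)>2r$ poles, so it has a zero $\lambda\in\mathbb C^\times$. By (G2), neither $\Phi_{im}$ nor $\Phi_{mi}$ vanishes on $L$, so $\lambda$ is ordinary. By (R), which holds at every ordinary point, $\Phi_{mi}(\lambda)\ne0$. If there is no pendant node, Lemma 3 forces $\lambda\in\Lambda$.

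(e) Let the component be $\{i,m\}$, and take an ordinary zero $\lambda$ of $\Phi_{im}$ as in (d). All paths leave the component through $m$. Hence every nonzero $\Phi_{il}$ with $l\ne i$ is a unit multiple of $\Phi_{im}$ at $\lambda$.

For a descendant $k\ne i$ we have $d(i,k)=d(m,k)+1$, so (G4) forbids a zero in row $k$. Thus exactly the off-diagonal entries in row $i$ vanish. This gives $\lambda\notin\Lambda$ and $w_i(\lambda)=1$. Elsewhere $w_i\ge0$, by (7) and Lemma 3. ∎

### F. Determining the Generative Graph from Corrupted Data Streams

*Proof of Theorem 2.* Part 2 follows from the last assertion of Lemma 1. For part 1, we describe the rule and verify each step.

**Step 1: Find the groups.** Delete the stubs, mark their children, and compute $\Lambda$. For $\lambda\in\Lambda$ with $|\lambda|<1$, let $D_\lambda$ be the set of rows of $S$ with an off-diagonal pole at $\lambda$. By (G3) and Lemma 2, the nonempty $D_\lambda$ are exactly the sets $\mathrm{De}(C)$ with $C\subset U$.

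For such a set $D=\mathrm{De}(C)$, define its *group*
$$X=D\setminus\bigcup\{D_\lambda:D_\lambda\not\supseteq D\}=\{k:\mathrm{An}(k)\cap U=\mathrm{An}(C)\}.$$
It consists of $C$ and some pieces.

**Step 2: Separate the core from the pieces.** If $|X|=1$, accept its node. Otherwise compute, for each $k\in X$,
$$e_k=\min_{(m,l):\,l\in D}\operatorname{ord}_\infty\hat g_k^{ml}+\tfrac12\sum_{\lambda\in\mathbb C^\times\setminus\Lambda}\operatorname{ord}_\lambda\hat g_k.$$
The minimum is over triangles at $k$, and any triangle may be used in the sum. Accept $k$ if $e_k\ge r$.

The factor $H_kH_k^*$ contributes nothing to $e_k$, since it is a unit on $\Lambda$ and has equal orders at $0$ and $\infty$. By (G2),
$$e_k=r+\nu_k+\min_{(m,l):\,l\in D}\,[o(k,l)+o(m,k)-o(m,l)]. \tag{8}$$

*Nodes of $C$.* For $i\in C$ the bracket is nonnegative, because $\mathrm{An}(l)\supseteq \mathrm{An}(i)$. If $i$ is interior, the bracket vanishes for $m\in \mathrm{An}(i)$, and $\nu_i\ge0$ by Lemma 4.

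If $i$ is a source, take $m\in X\setminus\{i\}$. By (F), $i$ has a child $l$ outside the piece of $m$. Then $g_i^{ml}=\Phi_{ii}$, so the bracket vanishes, and $\nu_i\ge0$ by Lemma 2. In both cases $e_i=r+\nu_i\ge r$.

*Leaves of nodes of $C$.* For a leaf $k$ of $i\in C$, the bracket is at least $1$, with equality for $l=i$. Lemma 4(c) gives $e_k=e_i$.

*Other nodes of $X$.* Let $k$ lie in a piece $B$, and take $l\in C$. By (F), some $m\notin B\cup\{l\}$ is related to $l$. For this triangle the bracket equals $d_k$, so $e_k\le r+\nu_k+d_k$. If $d_k=1$, Lemma 4(b) gives $\nu_k\le-2$. If $d_k=2$, Lemma 4(b) and (c) give $\nu_k\le-3$. So $e_k<r$.

The accepted nodes are therefore exactly the members of the clusters of core nodes.

**Step 3: Find the clusters.** Within a group, put accepted nodes $k,l$ together if $e_k=e_l$ and $S_{kl}/S_{lk}$ is a unit on $\Lambda$. Nodes in one cluster pass this test, by Step 2, (3) and (G6). Nodes in different clusters fail it, by Lemma 4(d), or by Lemma 4(a) and (e) if the component has a pendant node. In a group with several clusters, a node is pendant exactly when $e_k>r$.

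Choose an unmarked representative of each cluster, and declare the other members its leaves. Suppose a leaf $k$ is chosen in place of its parent $i$. By (3), the graph with these two labels exchanged produces the same cross-spectra, with filters $H_k\mathcal G_{ki}$ and $H_i/\mathcal G_{ki}$. These are units on $\bar\Lambda$. After passing to a leaf-equivalent graph, we may thus assume that the representatives form $U$.

The sets $D_\lambda$ now determine $\mathrm{An}(k)\cap U$ for every $k$.

**Step 4: Restore the diagonal.** Let $i\in U$ be neither a source nor pendant. By Lemma 4(a), the zeros and poles of $\hat g_i$ in $\mathbb C^\times\setminus\Lambda$ are exactly those of $H_iH_i^*$ in $\mathbb C^\times$. Form a rational function $h_i$ with these zeros and poles and with equal orders at $0$ and $\infty$. It is a constant multiple of $H_iH_i^*$.

For each $\lambda$ with $i\in D_\lambda$, choose a triangle $(m,l)$ at $i$ such that $S_{ml}$ has a pole at $\lambda$. Put $\rho_\lambda=\operatorname{Res}_\lambda(\hat g_i^{ml}/h_i)$. Since the residue of $\Phi$ has rank one, $g_i^{ml}$ and $\Phi_{ii}$ have the same residue. Hence
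$$\hat S_{ii}:=h_i\sum_{\lambda:\,i\in D_\lambda}\frac{\rho_\lambda(\lambda^{-1}-\lambda)}{(z-\lambda)(z^{-1}-\lambda)}=H_i\Phi_{ii}H_i^*. \tag{9}$$
Indeed, after division by $h_i$, both sides are invariant under $z\mapsto1/z$, vanish at $\infty$, and have the same principal parts in the closed unit disk.

**Step 5: Recover the core edges.** For $x\in U$ and $k\in V$, (2) gives
$$M_{xk}:=\lim_{z\to\infty}z^r\Phi_{xk}=\kappa_xT_{kx}(0),\qquad\kappa_x=\operatorname{lc}\omega_x\ne0.$$
Since $U$ is closed under taking ancestors,
$$M_{UU}^{-1}=P_{UU}(0)^\top\operatorname{diag}(\kappa)^{-1}.$$
So, for distinct $i,j\in U$, we have $(M_{UU}^{-1})_{ji}\ne0$ exactly when $j\to i$.

For $k$ in a piece $B$, entry $j$ of $M_{UU}^{-1}M_{Uk}$ is $\sum_{i\in B}T_{ki}(0)b_{ij}(0)$. The support of this vector is $Q$. For (T1) and (T3), each sum with $j\in Q$ has a single nonzero term. For (T2), $|Q|=1$ and the vector is nonzero.

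From the data, define $\hat M_{xk}$ for $x\ne k$ as $\operatorname{lc}S_{xk}$ if $x\in \mathrm{An}(k)$, and as $0$ otherwise. Set $\hat M_{ii}=1$ for sources, $\hat M_{ii}=0$ for pendant nodes, and $\hat M_{ii}=\operatorname{lc}\hat S_{ii}$ otherwise. Apart from the two special kinds of diagonal entry,
$$\hat M_{xk}=(\operatorname{lc}H_x)\,M_{xk}\,(\operatorname{lc}H_k^*).$$
Row and column scalings preserve the supports above. So do the special entries:

- The column of a source has only its diagonal entry, so changing that entry is a column scaling.
- Let $i$ be pendant, with component $C$. Setting $M_{ii}=0$ leaves $M_{CC}$ invertible, with nonzero off-diagonal entries in its inverse. The block triangular matrix $M_{UU}$ stays invertible, and the columns of its inverse indexed by $C$ stay supported on $C$. All other columns of the inverse, and all vectors $M_{UU}^{-1}M_{Uk}$ with $k\notin U$, have $i$th coordinate zero and are therefore unchanged.

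Thus $\hat M$ yields every edge within $U$, and the set $Q$ for every remaining node.

**Step 6: Recover the pieces.** Let $k\ne l$ be nodes that were not accepted and have the same set $Q$. Put
$$\delta(k,l)=\max_{(y,x)}\ \operatorname{ord}_\infty\big(\hat g_k^{yx}/\hat g_k^{yl}\big).$$
The maximum is over triangles at $k$ with $y\in U\cap \mathrm{An}(k)\cap \mathrm{An}(x)$ and $\mathrm{An}(x)\cap Q\ne\emptyset$.

By (G2), each term equals $o(k,x)-o(k,l)$. Here $o(k,x)\le d_k$, with equality when $x$ is outside the piece of $k$. Such a triangle exists by (F). Hence $\delta(k,l)=d_k-o(k,l)$. Up to the order of $k$ and $l$, the possibilities are as follows.

| $(\delta(k,l),\delta(l,k))$ | Configuration |
|---|---|
| $(0,0)$ | different pieces |
| $(1,0)$ | (T2), with $k\to l$ only |
| $(1,2)$ | (T3), entered at $k$ |
| $(1,1)$ | (T1), or (T2) with a two-cycle |

In the last row, $S_{kl}/S_{lk}$ is a unit on $\Lambda$ for (T1), by (3) and (G6). For (T2) it is not, by Lemma 4(d). So every piece is determined, except for the center of a (T1) piece with several nodes. Choose any unmarked member as that center.

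Finally, reattach the stubs. Marked nodes were never chosen as parents, so every exchange made above involves a leaf of the original graph. The output is leaf-equivalent to that graph. ∎

**Remark 1.** The bound $p_i\ge2$ was used only for the rejected nodes in Step 2. When $r=1$, first-order agents are allowed throughout the core.

**Remark 2.** At a core node that is not a source, is not pendant and has no leaves, (9) also recovers the additive corruption: $\theta_i=S_{ii}-\hat S_{ii}$.

## V. The Leaf Ambiguity Cannot Be Removed

Consider any measurable rule that receives the full law of the observed process. Say that it *identifies* $G$ if, for all orders and every corruption mechanism of [1] with nonzero filters, it returns $G$ for almost every stable $\xi$.

**Theorem 3.** *No rule identifies two distinct leaf-equivalent graphs.*

*Proof.* The second graph $G'$ arises from $G$ by exchanging some nodes $i$ with one leaf $k$ each. Let $\varphi$ collect the coefficients $(a,b,c)$ of these leaves, and let $\xi_0$ collect all other coefficients. Let $\varphi'$ be a second stable choice $(a',b',c')$ of the leaf coefficients. Take all noises Gaussian.

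In the first experiment, run $G$ with parameters $(\xi_0,\varphi)$. Corrupt each exchanged parent $i$ by
$$u_i=(b'/a')y_i+(c'/a')\varepsilon'.$$
This is a corruption of [1] with constant state-space matrices. In the second experiment, run $G'$ with parameters $(\xi_0,\varphi')$, and corrupt each new parent $k$ in the same way using $\varphi$.

Let $y$ be the parent's signal. In both experiments,
$$u_i=(b'/a')y+(c'/a')\varepsilon',\qquad u_k=(b/a)y+(c/a)\varepsilon,$$
and all other streams agree. So the observed laws coincide. By Fubini's theorem, a rule identifying both graphs would return both $G$ and $G'$ for almost every $(\xi_0,\varphi,\varphi')$, which is impossible. ∎

## VI. Conclusion

For generic finite-order networks on nondegenerate graphs, corrupt data determine the directed graph up to leaf exchanges, and no further. The spurious links of the inverse spectrum can be removed even when no sensor is reliable.

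We have not classified the degenerate graphs or treated links with direct feedthrough. The rule also relies on exact poles and zeros, so a version with finite-sample guarantees remains to be found.

## Appendix: Proof of Lemma 1

We work in the whole coefficient space. All exceptional sets below are semialgebraic, and hence measurable. We use two families of diffeomorphisms.

- A *shift* replaces $z$ by $z+s$, with $s\in\mathbb R$, in all the $a_i$ and $b_{ij}$, or only in chosen rows of $P$.
- A *scaling* replaces $c_x$ by $\sqrt{t_x}\,c_x$, with $t\in(0,\infty)^N$. It multiplies $\omega_x$ by $t_x$ and fixes $T$.

By Fubini's theorem, a property holds almost everywhere if, from almost every starting point, it holds after almost every shift, or after almost every scaling.

**(G1).** Each condition is the nonvanishing of a nonzero rational function of $\xi$. For $T_{kx}(0)$, take $a_i(0)=1$ and small positive $b_{ij}(0)$, and use the Neumann series.

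**(G2).** Near $\infty$ we have $T=\sum_{n\ge0}\mathcal G^n\operatorname{diag}(1/a_x)$. The coefficient of $z^{-p_x-d(x,k)}$ in $T_{kx}$ is a sum over shortest paths, and it is a nonzero polynomial in $\xi$. Therefore the term $v_x^{kl}=T_{kx}\omega_xT_{lx}^*$ of (2) generically satisfies
$$\operatorname{ord}_\infty v_x^{kl}=r+d(x,k),\qquad\operatorname{ord}_0v_x^{kl}=r+d(x,l). \tag{10}$$

A shift of all rows translates the finite zeros and poles of $T$. Since $(\lambda-s)(\mu-s)=1$ has finitely many solutions $s$, generically $L\cap L^{-1}=\emptyset$. The $\omega_x$ are generically units on $L$, because $L$ does not depend on them. At each of the finitely many points of $L\cup\{\infty\}$, the order of $\sum_xt_xv_x^{kl}$ is, for almost every $t$, the least order of its terms. This proves (G2).

**(G3).** Every principal minor of $P$ generically has simple roots, as one sees by taking $b=0$.

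Suppose $P(\lambda)v=0$ with $v\neq0$, and let $J$ be the support of $v$. Then $P_{JJ}$ determines $(\lambda,v_J)$ up to scale and finitely many choices. If $j\in J$ has a child $k\notin J$, then $\sum_{x\in J}b_{kx}(\lambda)v_x=0$. With the other coefficients fixed, this leaves finitely many values for the constant coefficient of $b_{kj}$. So generically $J$ is closed under taking children.

For a mode of $C$, block triangularity and simplicity of the roots show that $v$ vanishes outside $D$ and is not zero on $C$. Hence $J=D$. In the same way, the left null vector has support $\mathrm{An}(C)$. The residue of $T$ is a nonzero multiple of the outer product of these two vectors. The assertions about poles of $\Phi$ follow from (2) and (G2).

The rows of $T$ outside $D$ do not depend on the rows of $P$ in $C$. Shifting only the latter moves the modes of $C$ away from the zeros of the former. By (G2), the nonzero entries of $\Phi$ in rows outside $D$ are then units at those modes.

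**(G4).** Generically the $\omega_x$ have simple zeros in $\mathbb C^\times$, and no two share one. Consider an ordinary zero of $\omega_x$. After almost every scaling, a nonzero entry vanishes there only if its set of common ancestors is $\{x\}$. The assertion then holds.

At any other ordinary point, each nonzero vector $v^{kl}=(v_x^{kl})_x$ is finite and nonzero. Let $v,v'$ be rational vectors that are linearly independent over $\mathbb C(z)$. Consider the $t\in\mathbb C^N$ such that
$$t\cdot v(\lambda)=t\cdot v'(\lambda)=0$$
at some $\lambda$ where both vectors are finite and $v(\lambda)\neq0$. These $t$ lie in finitely many hyperplanes together with an algebraic one-parameter family of subspaces of codimension two. So they lie in a proper algebraic set, whose real points form a null set.

Apply this to $v^{kl}$ and $v^{k'l'}$. After almost every scaling, two entries vanish at the same point only if these vectors are proportional over $\mathbb C(z)$. They then have the same support $A_0$, and (10) gives the assertions about distances.

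To exclude double zeros, apply it to $v^{kl}$ and its derivative. If these are dependent, then $v^{kl}$ is a scalar function times a constant vector. For almost every $t$, the entry then has no zero at the points under consideration.

**(G5).** Write $T[kk';xy]$ for a $2\times2$ minor. The Cauchy–Binet formula gives
$$\Phi[kk';ll']=\sum_{x<y}T[kk';xy]\,\omega_x\omega_y\,T[ll';xy]^*. \tag{11}$$
Two disjoint paths make the corresponding minor of $T$ generically nonzero, as one sees by setting all other links to zero. Under scaling, the terms of (11) carry distinct monomials $t_xt_y$, so generically they do not cancel.

**(G6).** By (3), the coefficients of a leaf enter the off-diagonal entries of $\Phi$ only through a filter, which cancels in the ratios defining $\bar\Lambda$. So $\bar\Lambda$ does not depend on them. Generically $a_k$ and $b_{ki}$ are coprime, and their roots avoid this finite set.

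**Fixed points.** Fix $\lambda\in\mathbb C^\times$. After almost every shift, all nonzero entries and $2\times2$ minors of $T$ are units at $\lambda$ and $1/\lambda$. Generically the $\omega_x$ are units there too. By (2), (11) and scaling, all nonzero entries and $2\times2$ minors of $\Phi$ are then units at $\lambda$ for almost every $\xi$. Hence $\lambda\notin\bar\Lambda$. ∎
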